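\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\H}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathbf e}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\conj}[1]{\overline{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\Large\textbf{Quaternion compressed sensing\\ with fewer than $2s$ measurements}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Keywords}: compressed sensing, quaternion, random phases, neighborly polytopes, upper bound theorem.

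\begin{abstract}
We study $\ell_1$-norm minimization for $s$-sparse signals with random support and phases, allowing an arbitrary $m\times n$ measurement matrix. We prove that the rate of perfect reconstructions can stay bounded away from zero as $n\to\infty$ if and only if $m\geq 5s/4$ in the quaternion case, and if and only if $m\geq3s/2$ in the complex case. The classical real threshold is $2s$. We also prove an upper bound theorem: the largest number of supports that a quaternion matrix reconstructs with a fixed tolerance in the phases has exact order $n^{\min\{s,\,4(m-s)\}}$. For $s=m$ the order of the three algebras is reversed. Every generic complex matrix has rate exactly $1/\binom nm$, and no quaternion matrix does better.
\end{abstract}

\section{Introduction}

Bade\'nska and B{\l}aszczyk~\cite{bb} proved that the restricted isometry property guarantees reconstruction of sparse quaternion signals by $\ell_1$-norm minimization. In their experiment a signal of length $n$, with a random support of size $s$ and random phases, was measured $m$ times. Quaternion signals were reconstructed much more often than real ones, which they attributed to the better concentration of quaternion Gaussian matrices. The experiment stops at $s=m/2$, because $2s$ measurements are needed to distinguish all $s$-sparse vectors. A random signal is not subject to this restriction. We therefore ask what the \emph{best} matrix can achieve in the omitted range $m/2<s\leq m$. In particular, does the advantage of quaternions belong to the Gaussian ensemble or to the algebra?

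For real signals the answer comes from convex geometry. Reconstructed sign patterns correspond to faces of the polytope spanned by the columns and their negatives~\cite{donoho}. By McMullen's upper bound theorem~\cite{mcmullen} there are $O(n^{\lfloor m/2\rfloor})$ faces, so for $m<2s$ the rate of perfect reconstructions tends to zero as $n\to\infty$. For $m\geq2s$ the polytopes of Barvinok and Novik~\cite{bn} keep it bounded away from zero (see~\cite{bln} for rates close to one).

We are not aware of a complex or quaternion counterpart of these facts. The gain from complex or block structure has been quantified for random or incoherent matrices~\cite{er,maleki,stojnic}, but there $m$ grows with $n$, and no bound on all matrices is obtained. The relevant convex bodies, known in the complex case as balanced complex polytopes~\cite{gz}, have infinitely many faces. Freezing the phases and applying McMullen's theorem in $\R^{4m}$ gives only $O(n^{2m})$, which exceeds the number of all supports.

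In this article we show that the threshold $2s$ is replaced by $3s/2$ for complex signals and by $5s/4$ for quaternion signals (Theorem~\ref{threshold}). If the signal has one nonzero entry in each of $s$ long blocks, the best success probability jumps at this threshold from zero to one (Corollary~\ref{zeroone}). Thus for $5s/4\leq m<2s$ quaternions achieve what is impossible in the real setting with any matrix. Next we find the counterpart of McMullen's exponent. For supports reconstructed with a fixed tolerance in the phases it equals $\min\{s,2(m-s)\}$ in the complex case and $\min\{s,4(m-s)\}$ in the quaternion case (Theorem~\ref{ubt}). Finally, for $s=m$ we prove that almost all real matrices have rate at least $1/\binom nm$, almost all complex matrices have exactly this rate, and all quaternion matrices have at most this rate (Theorem~\ref{top}).

The article is organized as follows. Section~2 fixes the notation. Section~3 contains the main tool, which uses the curvature of the sphere of phases and has no real analogue. The three theorems are proved in Sections~4--6, and Section~7 lists what remains open.

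\section{Phases and dual certificates}

Let $\F$ be $\R$, $\C$ or $\H$, and put $\beta=\dim_\R\F$ and $\U=\{q\in\F\colon|q|=1\}$. Scalars act on vectors from the right. The \emph{phase} of $q\neq0$ is $q/|q|$, and $\re(\conj pq)$ is the Euclidean inner product of $\F=\R^\beta$. Standard basis vectors are denoted by $\e_i$.

Let $\Phi\in\F^{m\times n}$ have columns $a_1,\ldots,a_n$. We say that $x\in\F^n$ is \emph{reconstructed} if it is the only solution of
$$ \min\norm z_1\quad\text{subject to}\quad\Phi z=\Phi x, $$
where $\norm z_1=\sum_i|z_i|$. On the range of $\Phi$ we use the norm
$$ \norm y_\Phi=\min\{\norm z_1\colon\Phi z=y\}. $$
It satisfies $\norm{a_i}_\Phi\leq1$ and $\norm{yq}_\Phi=\norm y_\Phi|q|$. For $w\in\F^m$ put $\ell_i(w)=a_i^*w$. Then $\re((\Phi z)^*w)=\sum_i\re(\conj{z_i}\,\ell_i(w))$, hence
\begin{equation}\label{duality}
|\re(y^*w)|\leq\norm y_\Phi\cdot\max_i|\ell_i(w)|.
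\end{equation}
We call $w$ a \emph{certificate} for $x$ if $|\ell_i(w)|\leq1$ for all $i$ and $\ell_i(w)=x_i/|x_i|$ whenever $x_i\neq0$. The following facts are standard (cf.~\cite[Chapter~4]{fr}).

\begin{lemma}\label{cert}
If $x$ is reconstructed, then it has a certificate, and every vector $x'=(\lambda_ix_i)_i$ with $\lambda_i\geq0$ is reconstructed. Conversely, $x$ is reconstructed if the columns in its support are linearly independent and it has a certificate with $|\ell_i(w)|<1$ off the support.
\end{lemma}
\begin{proof}
Let $x$ be reconstructed. By the Hahn--Banach theorem some functional $y\mapsto\re(y^*w)$ of norm at most one takes the value $\norm x_1$ at $\Phi x$. This $w$ is a certificate. For small $\varepsilon>0$ we have $\norm x_1=\norm{x-\varepsilon x'}_1+\varepsilon\norm{x'}_1$, so a competitor $z$ of $x'$ would give the competitor $x-\varepsilon x'+\varepsilon z$ of $x$. For the converse, $\Phi z=\Phi x$ implies $\norm x_1=\sum_i\re(\conj{z_i}\,\ell_i(w))\leq\norm z_1$. Equality forces $z$ to vanish off the support of $x$, and then $z=x$.
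\end{proof}

In particular, only the support and the phases of a signal matter. We identify $\sigma\in\U^S$ with a vector supported on $S$.

\begin{definition}
For $S\subset\{1,\ldots,n\}$ let $P_S=P_S(\Phi)$ be the probability that a uniformly random $\sigma\in\U^S$ is reconstructed. The \emph{rate} of $\Phi$ is
$$ R_s(\Phi)=\binom ns^{-1}\sum_{\#S=s}P_S. $$
The support $S$ has \emph{tolerance} $\rho$ if there is $\theta\in\U^S$ such that every $\sigma\in\U^S$ with $\max_i|\sigma_i-\theta_i|\leq\rho$ is reconstructed. The number of such supports of size $s$ is denoted by $N_s(\Phi,\rho)$.
\end{definition}

The rate is the quantity estimated in the experiment of~\cite{bb}. For $\F=\R$ and $\rho<2$ the number $N_s(\Phi,\rho)$ counts all supports of size $s$ of reconstructed vectors, so it is the quantity bounded by McMullen's theorem.

Replacing $a_i$ by $a_i\theta_i$ and $x_i$ by $\conj{\theta_i}x_i$, where $\theta_i\in\U$, changes neither reconstruction nor the norm $\norm\cdot_\Phi$. We will use this to move $\theta$ to $(1,\ldots,1)$.

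\section{Nearly equal columns}

In Sections 3--5 we assume that $\F=\C$ or $\F=\H$. For $0<\rho\leq1$ put
$$ \Gamma_\rho=\{\lambda\sigma\colon\lambda\geq0,\ \sigma\in\U,\ |\sigma-1|\leq\rho\}. $$
A tuple $t=(t_1,\ldots,t_s)$ of distinct indices is \emph{$\rho$-good} if every vector $\sum_j\e_{t_j}p_j$ with $p_j\in\Gamma_\rho$ is reconstructed.

Two different reconstructed vectors have different measurements. The next lemma strengthens this remark by allowing approximate terms.

\begin{lemma}\label{key}
Let $t,t'$ be $\rho$-good tuples with $t_j\neq t'_l$ for $j\neq l$, and let $I\subset\{1,\ldots,s\}$ be nonempty. Suppose that for each $j\in I$ a vector $v_j$ in the range of $\Phi$ satisfies one of the conditions
\begin{itemize}
\item[(a)] $t_j\neq t'_j$ and $v_j=a_{t_j}p_j-a_{t'_j}p'_j$, where $p_j,p'_j\in\Gamma_\rho$ are not both zero;
\item[(b)] for some $q_j\in\F$ both $\lVert v_j-a_{t_j}q_j\rVert_\Phi$ and $\lVert v_j-a_{t'_j}q_j\rVert_\Phi$ are less than $\rho^2|q_j|/4$.
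\end{itemize}
Then $\sum_{j\in I}v_j\neq0$.
\end{lemma}
\begin{proof}
First, for every $q\in\F$ there are $\sigma,\sigma'\in\U\cap\Gamma_\rho$ with
\begin{equation}\label{width}
\re\big(\conj q(\sigma-\sigma')\big)\geq\rho^2|q|/2.
\end{equation}
Indeed, take an imaginary unit $u$ with $\im q=u|\im q|$ and put $\sigma_\pm=\cos\varphi\pm u\sin\varphi$, where $0<\varphi\leq\pi/3$ and $1-\cos\varphi=\rho^2/2$. Then $|\sigma_\pm-1|=\rho$, and for one of the signs
$$ \big|\re\big(\conj q(1-\sigma_\pm)\big)\big|=(1-\cos\varphi)|\re q|+\sin\varphi\,|\im q|\geq\rho^2|q|/2. $$

Now choose $\sigma_j,\sigma'_j\in\U\cap\Gamma_\rho$. In case (a) take the phases of $p_j,p'_j$, and in case (b) take the pair given by~\eqref{width} for $q_j$. Any phase left undefined is set to $1$. Let $w$ and $w'$ be certificates for $\sum_j\e_{t_j}\sigma_j$ and $\sum_j\e_{t'_j}\sigma'_j$. In case (a),
$$ \re\big(v_j^*(w-w')\big)=\Big(|p_j|-\re\big(\conj{p_j}\,\ell_{t_j}(w')\big)\Big)+\Big(|p'_j|-\re\big(\conj{p'_j}\,\ell_{t'_j}(w)\big)\Big)\geq0. $$
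In case (b), by~\eqref{duality} and~\eqref{width},
$$ \re\big(v_j^*(w-w')\big)>\re\big(\conj{q_j}(\sigma_j-\sigma'_j)\big)-\rho^2|q_j|/2\geq0. $$
So the sum is nonzero if case (b) occurs at least once. Otherwise the sum equals $\Phi x-\Phi x'$, where $x=\sum_{j\in I}\e_{t_j}p_j$ and $x'=\sum_{j\in I}\e_{t'_j}p'_j$ are different reconstructed vectors, and again it is nonzero.
\end{proof}

\begin{lemma}\label{box}
Let $(\beta+1)s>\beta m$. Let $t_1,t'_1,\ldots,t_s,t'_s$ be distinct indices with $\lVert a_{t_j}-a_{t'_j}\rVert_\Phi\leq\rho^3/8$ for all $j$. Then some tuple in $\prod_j\{t_j,t'_j\}$ is not $\rho$-good.
\end{lemma}
\begin{proof}
Suppose that all of them are. Counting real dimensions, we find $\tau_j\in\R$ and $y_j\in\F$, not all zero, such that the vectors
$$ v_j=(a_{t_j}-a_{t'_j})\tau_j+(a_{t_j}+a_{t'_j})y_j/2 $$
sum to zero. Exchanging $t_j$ and $t'_j$ where necessary, we may assume that $\tau_j\geq0$. Consider any $j$ with $(\tau_j,y_j)\neq0$.

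If $|y_j|\leq\rho\tau_j$, then (a) holds with $p_j=\tau_j+y_j/2$ and $p'_j=\tau_j-y_j/2$, because $\big|z/|z|-1\big|\leq2|z-1|$ for $z\neq0$. If $|y_j|>\rho\tau_j$, then (b) holds with $q_j=y_j$, because the two differences equal $(a_{t_j}-a_{t'_j})(\tau_j\mp y_j/2)$ and have norm at most $\frac3{16}\rho^2|y_j|$. This contradicts Lemma~\ref{key}.
\end{proof}

Nearly equal columns are unavoidable when $n$ is large. The columns lie in the unit ball of a real normed space of dimension at most $\beta m$. By the usual volume estimate, for $0<\delta\leq1$ the indices can be divided into at most $(7/\delta)^{\beta m}$ sets, within each of which $\norm{a_i-a_{i'}}_\Phi<\delta$. We call these sets \emph{$\delta$-clusters}.

\section{Minimal number of measurements}

We begin with a construction. Each nonzero entry uses one measurement for its value, but only one real dimension for its position.

\begin{lemma}\label{construction}
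Let $1\leq s\leq m$, $d=\min\{s,\beta(m-s)\}$, $N\geq1$, $\varepsilon>0$ and $0<\rho<\frac12$. There is a matrix with $m$ rows, whose columns form $d$ blocks of size $N$ and $s-d$ blocks of size one, such that every support $S$ with one element in each block has tolerance $\rho$ and satisfies $P_S\geq1-\varepsilon$.
\end{lemma}
\begin{proof}
For a small $\eta>0$ define columns in $\F^s\times\F^{m-s}$ by
$$ a_{j,t}=\big((1-\eta t^2)\,\e_j,\ 2\eta t\,\e_{\lceil j/\beta\rceil}\big)\qquad(1\leq j\leq d,\ 1\leq t\leq N), $$
and $a_j=(\e_j,0)$ for $d<j\leq s$. Any choice of one column from each block is linearly independent.

Let $G$ be the set of $\sigma\in\U^s$ such that, for each $l$, the phases $\sigma_j$ with $j\leq d$ and $\lceil j/\beta\rceil=l$ are linearly independent over $\R$. There are at most $\beta$ of them, so $G$ is open and has full measure. Let $\theta_1,\theta_2,\ldots$ run cyclically through the standard real basis of $\F$. Then $G$ contains every $\sigma$ with $\max_j|\sigma_j-\theta_j|\leq\rho$, since a real dependence with coefficient vector $\lambda$ would give $\norm\lambda_2\leq\rho\norm\lambda_1\leq2\rho\norm\lambda_2$. Fix a compact set $K\subset G$ of measure at least $1-\varepsilon$ which contains all these $\sigma$.

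Given positions $t_1,\ldots,t_d$ and $\sigma\in K$, let $v\in\F^{m-s}$ be the shortest solution of the real equations
$$ \re\big(\conj{\sigma_j}\,v_{\lceil j/\beta\rceil}\big)=t_j\qquad(1\leq j\leq d). $$
It is bounded uniformly on $K$. Put $\alpha_j=(\sigma_j-2\eta t_jv_{\lceil j/\beta\rceil})/(1-\eta t_j^2)$ for $j\leq d$, put $\alpha_j=\sigma_j$ for $j>d$, and let $w=(\alpha,v)$. On the chosen columns $w$ takes the values $\sigma_j$. Moreover,
$$ \ell_{j,t}(w)=\sigma_j+\eta\big((t_j^2-t^2)\sigma_j+2(t-t_j)v_{\lceil j/\beta\rceil}\big)+O(\eta^2), $$
and hence
$$ |\ell_{j,t}(w)|^2=1-2\eta(t-t_j)^2+O(\eta^2), $$
uniformly in $\sigma\in K$ and in the positions. For small $\eta$ this is less than $1$ whenever $t\neq t_j$, and Lemma~\ref{cert} applies.
\end{proof}

For the converse we need one fact on semialgebraic sets~\cite[Chapter~5]{yc}: a semialgebraic subset of a fixed ball, of dimension at most $k$, can be covered by $C\rho^{-k}$ balls of radius $\rho\leq1$. Here $C$ depends only on the ball and on the complexity of the set, that is, on the number and the degrees of the defining polynomials.

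\begin{theorem}\label{threshold}
Let $\F=\C$ or $\F=\H$, and fix $1\leq s\leq m$.
\begin{itemize}
\item[(i)] If $m\geq(1+1/\beta)s$, then $\displaystyle\liminf_{n\to\infty}\ \sup_{\Phi\in\F^{m\times n}}R_s(\Phi)\geq s!/s^s$.
\item[(ii)] If $m<(1+1/\beta)s$, then every $\Phi\in\F^{m\times n}$ satisfies
$$ R_s(\Phi)\leq Cn^{-c},\qquad c=\frac1{2^s(3\beta m+1)}, $$
where $C$ depends only on $m$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Here $d=s$. Apply Lemma~\ref{construction} with $N=\lfloor n/s\rfloor$, append zero columns, and note that $N^s/\binom ns\to s!/s^s$.

(ii) Let $0<\rho\leq1$ and $\delta=\rho^3/8$, and divide the indices into $M\leq(7/\delta)^{\beta m}$ nonempty $\delta$-clusters. Draw $\sigma\in\U^s$ and indices $t_1,\ldots,t_s$ uniformly and independently. Then draw each $t'_j$ uniformly from the cluster of $t_j$. Put $f(t,\sigma)=1$ if the $t_j$ are distinct and $\sum_j\e_{t_j}\sigma_j$ is reconstructed, and $f(t,\sigma)=0$ otherwise. Then $\E f\geq R_s(\Phi)-s^2/n$.

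Let $A$ be the event that $f(\cdot,\sigma)=1$ on all of $\prod_j\{t_j,t'_j\}$. Given $\sigma$ and the clusters of the $t_j$, the $2s$ indices are independent, and $t'_j$ has the same law as $t_j$. As in Erd\H{}\unskip os's box argument~\cite{erdos}, we apply the Cauchy--Schwarz inequality once for each $j$. Removing the conditioning by Jensen's inequality gives
\begin{equation}\label{cs}
\mathbb P(A)\geq(\E f)^{2^s}.
\end{equation}
The probability that $t_j=t'_j$ for some $j$ is at most $sM/n$, and any other coincidence of indices excludes $A$. So fix $t,t'$ with $2s$ distinct entries. We claim that the set of $\sigma$ for which $A$ holds has measure $O(\rho)$.

Let $\Psi$ be the $m\times3s$ matrix with columns $a_{t_j}$, $a_{t'_j}$ and the additional columns $(a_{t_j}-a_{t'_j})/\delta$. Then $\lVert a_{t_j}-a_{t'_j}\rVert_\Psi\leq\delta$. A vector supported on the $2s$ original columns and reconstructed by $\Phi$ is also reconstructed by $\Psi$. Indeed, the additional columns have $\Phi$-norm less than one, so a competitor using them would give a strictly better competitor for $\Phi$.

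Let $\Sigma\subset\U^s$ be the set of phases with which $\Psi$ reconstructs all $2^s$ vectors. By the Tarski--Seidenberg theorem, $\Sigma$ and its boundary in $\U^s$ are semialgebraic of complexity bounded in terms of $m$. The dimension of the boundary is less than $\dim\U^s=(\beta-1)s$. Lemma~\ref{box}, applied to $\Psi$ with the $j$-th pair of columns multiplied by $\theta_j$, shows that $\Sigma$ contains no set $\{\sigma\colon\max_j|\sigma_j-\theta_j|\leq\rho\}$. These sets are connected, so every point of $\Sigma$ lies within $\rho\sqrt s$ of the boundary. Hence $\Sigma$ is covered by $O(\rho^{1-(\beta-1)s})$ balls of radius $O(\rho)$, and the claim follows.

Together with~\eqref{cs} this gives $(\E f)^{2^s}=O(\rho+\rho^{-3\beta m}/n)$. Taking $\rho=n^{-1/(3\beta m+1)}$ completes the proof.
\end{proof}

\begin{corollary}\label{zeroone}
Divide $n=sN$ coordinates into $s$ blocks of length $N$. Let the signal have one nonzero entry in each block, with independent uniform positions and phases. The supremum over $\Phi\in\F^{m\times n}$ of the probability of reconstruction equals $1$ for every $N$ if $m\geq(1+1/\beta)s$. It tends to $0$ as $N\to\infty$ if $s\leq m<(1+1/\beta)s$.
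\end{corollary}
\begin{proof}
The first statement is Lemma~\ref{construction}. The second follows from Theorem~\ref{threshold}(ii), since these supports form a proportion at least $s!/s^s$ of all supports of size $s$.
\end{proof}

This threshold is a property of $\ell_1$-norm minimization. With an unrestricted decoder, $s+1$ generic measurements determine a given $s$-sparse signal (cf.~\cite[Section~2.2]{fr}).

\section{Number of reconstructed supports}

The box argument does not give the correct power of $n$. For that we combine Lemma~\ref{key} with a theorem of van Kampen--Flores type for sparse families of tuples.

The next lemma is a multipartite form of the Gr\"unbaum--Kalai--Sarkaria inequality, which was proved for piecewise linear embeddings by Adiprasito~\cite{adiprasito} and for complexes with vanishing van Kampen class in~\cite[Theorem~8.3]{links}. We do not claim its method as new. The proof uses stresses of the kind considered by Kalai, Nevo and Novik~\cite{knn} and the characteristic two anisotropy of Papadakis and Petrotou~\cite{pp}. We include it because we need this particular form.

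\begin{lemma}\label{vk}
Let $0\leq d<s$, let $C_1,\ldots,C_s$ be sets with at most $n$ elements each, and let $T\subset\prod_jC_j$ satisfy $\#T>3^sn^d$. Then there is $J\subset\{1,\ldots,s\}$ with $r=\#J>d$ and the following property. Let $X\subset\prod_{j\in J}\R^{C_j}$ consist of all
$$ x=\big(p_j\e_{t_j}-p'_j\e_{t'_j}\big)_{j\in J},\qquad p_j,p'_j\geq0, $$
where $t,t'\in T$ and $t_j\neq t'_j$ for all $j\in J$. For each $k\geq0$, every continuous odd map $X\times\R^k\to\R^{2r+k-1}$ vanishes at a nonzero point.
\end{lemma}
\begin{proof}
Identify $C_j$ with $\{1,\ldots,n_j\}$. Let $\Bbbk$ be the field of rational functions in variables $\gamma_{j,i}$, $i\in C_j$, over the field with two elements, and put $\alpha_{j,t}=\sum_{i<t}\gamma_{j,i}$. Extend functions $\omega\colon T\to\Bbbk$ by zero to $\prod_jC_j$. A \emph{contraction} of $\omega$ to a set $J$ is obtained by multiplying it by $\prod_{j\in L}\alpha_{j,t_j}$, for some $L\subset J^c$, and summing over all variables $t_j$ with $j\notin J$.

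The vanishing of all contractions with $\#J\leq d$ imposes at most $\sum_{i\leq d}\binom si2^{s-i}n^i\leq3^sn^d$ linear equations, so it holds for some $\omega\neq0$. Let $\mu$ be a nonzero contraction of this $\omega$ with $r=\#J$ as small as possible. Then $r>d$, and $\mu$ is supported on the projection of $T$. From now on tuples are indexed by $J$. By minimality,
\begin{equation}\label{stress}
\sum_{t_j}\mu(t)=\sum_{t_j}\alpha_{j,t_j}\mu(t)=0
\end{equation}
for every $j\in J$ and all values of the other variables.

The set $Y=\{(x,y)\in X\times\R^k\colon\norm x_1+\norm y_1=1\}$ is a subcomplex of the boundary of a cross-polytope. Its maximal simplices have dimension $D=2r+k-1$ and are indexed by $t$, $t'$ and the signs of $y$. Give such a simplex the coefficient
$$ z(t,t')=\mu(t)\mu(t')\prod_{j\in J}\big(\alpha_{j,t_j}+\alpha_{j,t'_j}\big). $$
This expression vanishes if some $t_j=t'_j$. By~\eqref{stress}, its sum over any one of the variables $t_j,t'_j$ is zero. The two signs of a coordinate of $y$ also cancel. So we have a $D$-cycle over $\Bbbk$. It is invariant under the antipodal map and therefore defines a cycle $Z$ on $Y/\pm$, with one term for each antipodal pair of simplices.

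Odd maps $Y\to\R^D$ are sections of a vector bundle of rank $D$ over $Y/\pm$. If one of them has no zero, the top Stiefel--Whitney class of the bundle vanishes. The value of this class on $Z$ can be computed from any odd map whose zeros are transversal and interior to maximal simplices: it is the sum of the coefficients over the antipodal pairs of zeros. It remains to show that this value is nonzero.

Use the linear map whose components are the $r$ sums $\sum_tx_{j,t}$ and the $r+k-1$ consecutive differences of the list
$$ \Big(\sum_tt\,x_{j,t}\Big)_{j\in J},\ y_1,\ldots,y_k. $$
At a zero we have $p_j=p'_j$, and all the numbers $p_j(t_j-t'_j)$ and $y_l$ have a common value, which cannot be $0$. So there is exactly one antipodal pair of zeros for each pair $t,t'$ with $t<t'$, where inequalities between tuples are meant in every coordinate. These zeros are interior. They are transversal, being isolated zeros of an affine map between spaces of dimension $D$. Since $\alpha_{j,t_j}+\alpha_{j,t'_j}=\sum_{t_j\leq i<t'_j}\gamma_{j,i}$, the required value is
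$$ \sum_{t<t'}z(t,t')=\sum_i\Big(\prod_{j\in J}\gamma_{j,i_j}\Big)\Big(\sum_{t\leq i}\mu(t)\Big)\Big(\sum_{t'>i}\mu(t')\Big)=\sum_i\Big(\prod_{j\in J}\gamma_{j,i_j}\Big)\Big(\sum_{t\leq i}\mu(t)\Big)^2. $$
In the last step we used~\eqref{stress} in each coordinate. Distinct squarefree monomials are linearly independent over the subfield of squares of $\Bbbk$. As $\mu\neq0$, not all its partial sums vanish. Hence the value is nonzero.
\end{proof}

\begin{theorem}\label{ubt}
Let $\F=\C$ or $\F=\H$, $1\leq s\leq m$, $0<\rho<\frac12$ and $d=\min\{s,\beta(m-s)\}$. There is $C=C(m,\rho)$ such that for all $n\geq s$
$$ \lfloor n/s\rfloor^d\leq\max_{\Phi\in\F^{m\times n}}N_s(\Phi,\rho)\leq Cn^d. $$
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{construction}. The upper bound is trivial for $d=s$, so let $d=\beta(m-s)<s$. Put $\kappa=\rho/2$ and $\delta=\kappa^3/8$.

We make three reductions. Each keeps a proportion of the supports that is bounded below in terms of $m$ and $\rho$. First, colour the indices randomly with $s$ colours. For some colouring, a proportion at least $s!/s^s$ of the supports have one element $t_j$ of each colour $j$. Second, round their centres $\theta$ to a finite $\kappa$-net of $\U$ in each coordinate, keep the most frequent result, and multiply the columns of colour $j$ by its $j$-th entry. The remaining tuples are then $\kappa$-good. Third, divide each colour into $\delta$-clusters and keep the most frequent product of clusters.

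We obtain disjoint $\delta$-clusters $C_1,\ldots,C_s$ and a family $T\subset\prod_jC_j$ of $\kappa$-good tuples. It suffices to prove that $\#T\leq3^sn^d$. Suppose otherwise, and take $J$, $r$ and $X$ from Lemma~\ref{vk}.

Fix a column $b_j$ of the cluster $C_j$. For a nonzero pair $(\xi,y)\in\R^{C_j}\times\F$ define
$$ g_j(\xi,y)=\sum_{t\in C_j}a_t\xi_t+c\,y,\qquad c=\frac{\sum_ta_t|\xi_t|+b_j\lambda}{\norm\xi_1+\lambda},\qquad\lambda=\max\{0,|y|-\kappa\norm\xi_1\}, $$
and put $g_j(0,0)=0$. Here $c$ is a convex combination of columns of the cluster, so $g_j$ is continuous also at the origin. Clearly $g_j$ is odd.

Let $y_j$ be purely imaginary for $j\in J$. For $j\notin J$ let $y_j\in\F$ be arbitrary and put $x_j=0$. The vectors $y=(y_j)$ form a real space of dimension $k=\beta s-r$. Since
$$ \beta m=\beta s+d\leq\beta s+r-1=2r+k-1, $$
Lemma~\ref{vk} gives a nonzero $(x,y)\in X\times\R^k$ for which the vectors $v_j=g_j(x_j,y_j)$ sum to zero. Let $t,t'\in T$ and $p_j,p'_j$ represent $x$, with $p_j=p'_j=0$ for $j\notin J$. Consider any $j$ with $(x_j,y_j)\neq0$ and put $p=p_j+p'_j$.

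If $|y_j|\leq\kappa p$, then $j\in J$, $\lambda=0$ and
$$ v_j=a_{t_j}p_j(1+y_j/p)-a_{t'_j}p'_j(1-y_j/p). $$
As $y_j$ is imaginary, $1\pm y_j/p$ makes an angle at most $\arctan\kappa$ with $1$. Both coefficients thus lie in $\Gamma_\kappa$, and condition (a) of Lemma~\ref{key} holds with $\kappa$ in place of $\rho$.

If $|y_j|>\kappa p$, put $q_j=p_j-p'_j+y_j$. Then $|q_j|\geq|y_j|$ and
$$ \lVert v_j-a_{t_j}q_j\rVert_\Phi=\lVert(a_{t_j}-a_{t'_j})p'_j+(c-a_{t_j})y_j\rVert_\Phi\leq\delta(p+|y_j|)<\frac{2\delta}\kappa|q_j|=\frac{\kappa^2}4|q_j|. $$
The same estimate holds for $a_{t'_j}$, which gives condition (b). By Lemma~\ref{key} the sum of the $v_j$ is nonzero, a contradiction.
\end{proof}

By Lemma~\ref{construction}, the order $n^d$ is attained even if each support must be reconstructed for all phases outside a set of measure $\varepsilon$. It is essential that $\varepsilon>0$. If every vector on $S$ and every vector on $S'$ is reconstructed, then the columns in $S\cup S'$ are independent, so $\#(S'\setminus S)\leq m-s$. There are only $O(n^{m-s})$ supports of this kind, over any of the three algebras.

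\section{Reconstruction of $m$-sparse signals}

For $s=m$ the exponent in Theorem~\ref{ubt} is zero, whereas in the real case it is $\lfloor m/2\rfloor$. In this case we can bound the rate itself, with the best constant.

Throughout this section $2\leq m\leq n$ and $\#S=m$. Let $\Phi_S$ be the submatrix with columns in $S$. Define $D_S\geq0$ so that $D_S^\beta$ is the absolute value of the determinant of $\Phi_S$ as a real linear map. For $\F=\H$ this is the Dieudonn\'e determinant. We call $\Phi$ \emph{generic} if all $D_S$ are positive.

\begin{lemma}\label{cont}
For $\F=\C$ or $\H$, the function $\Phi\mapsto P_S(\Phi)$ is lower semicontinuous, and it is continuous at generic matrices. If $D_S>0$, then
\begin{equation}\label{PS}
P_S=\mathbb P\big(|\ell_j(w)|<1\text{ for all }j\notin S\big),\quad\text{where}\quad w=(\Phi_S^*)^{-1}\sigma.
\end{equation}
\end{lemma}
\begin{proof}
If $D_S=0$, then almost no $\sigma$ lies in the range of $\Phi_S^*$, so $P_S=0$. If $D_S>0$, then $w$ is the only possible certificate, and $\ell_j(w)=\sum_{i\in S}c_{ji}\sigma_i$ with fixed coefficients. When two of the coefficients are nonzero, the distribution of $|\ell_j(w)|$ has no atoms. So $|\ell_j(w)|=1$ has probability zero unless $a_j$ is a unit multiple of a column of $\Phi_S$, and in that case both sides of~\eqref{PS} vanish. Lemma~\ref{cert} now gives~\eqref{PS}. The two continuity statements follow from Fatou's lemma and dominated convergence.
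\end{proof}

For $\lambda\in\R^n$ let $P_S(\lambda)$ and $D_S(\lambda)=D_S\exp(-\sum_{l\in S}\lambda_l)$ refer to the matrix with columns $a_le^{-\lambda_l}$. Write $\partial_i=\partial/\partial\lambda_i$.

\begin{lemma}\label{flux}
Let $\Phi$ be a generic complex or quaternion matrix. Then for every $i$, in the sense of distributions,
$$ \sum_SD_S(\lambda)^{2-\beta}\,\partial_iP_S(\lambda)=0. $$
\end{lemma}
\begin{proof}
For each set $V$ of $m+1$ indices there is a relation $\sum_{l\in V}h_l\ell_l(w)\equiv0$ with $|h_l|=D_{V\setminus\{l\}}$. This is Cramer's rule: replacing the column $a_l$ of $\Phi_S$ by $\sum_{i\in S}a_ic_i$ multiplies $D_S$ by $|c_l|$. Put $\xi_l=h_l\ell_l(w)$ for $l\in V$ and $\xi_l=0$ otherwise, so that $\sum_{l\in V}\xi_l=0$.

By~\eqref{PS}, $P_S(\lambda)$ is the probability that $\lambda_j>\log|\ell_j(w)|$ for all $j\notin S$, where $w$ is determined by $\ell_l(w)=e^{\lambda_l}\sigma_l$, $l\in S$. Fix $\sigma$ and let $V=S\cup\{j\}$. Since $\xi_j=-\sum_{l\in S}\xi_l$, we have for every $i$
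$$ \partial_i\big(\lambda_j-\log|\ell_j(w)|\big)=\frac{\re(\conj{\xi_i}\,\xi_j)}{|\xi_j|^2}. $$
Thus $\partial_iP_S$ is a sum over $j\notin S$ of boundary terms, in which this factor is integrated over the hypersurface $\lambda_j=\log|\ell_j(w)|$, parametrized by the other coordinates of $\lambda$.

In such a term change the variables $((\lambda_l)_{l\in S},\sigma)$ to $w$. By polar coordinates the measure becomes $c\,D_S(\lambda)^\beta dw$, with $c$ depending only on $\beta$ and $m$. Together with the weight $D_S(\lambda)^{2-\beta}$ this produces the factor
$$ D_S(\lambda)^2=\frac{|\xi_j|^2}{\prod_{l\in V}|\ell_l(w)|^2}. $$
Hence, paired with a test function $\varphi\in C_c^\infty(\R^n)$, the term with indices $S,j$ equals
$$ c\int_{\F^m}\frac{\re(\conj{\xi_i}\,\xi_j)}{\prod_{l\in V}|\ell_l(w)|^2}\,\varphi_V(w)\,dw. $$
Here $\varphi_V(w)$ is obtained from $\varphi$ by setting $\lambda_l=\log|\ell_l(w)|$ for $l\in V$ and integrating over $\lambda_l>\log|\ell_l(w)|$ for $l\notin V$. The integral converges absolutely, because the $|\ell_l(w)|$, $l\in V$, are bounded above and away from zero on the support of $\varphi_V$. For fixed $V$, only $\xi_j$ depends on the choice of $j\in V$. The sum over this choice is therefore zero.
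\end{proof}

\begin{theorem}\label{top}
Let $2\leq m\leq n$.
\begin{itemize}
\item[(i)] Every generic complex matrix satisfies $\sum_SP_S=1$.
\item[(ii)] Every generic quaternion matrix satisfies $\sum_SP_SD_S^{-2}\leq(\max_SD_S)^{-2}$.
\item[(iii)] For every $\Phi_\H\in\H^{m\times n}$ and almost all $\Phi_\C\in\C^{m\times n}$ and $\Phi_\R\in\R^{m\times n}$, each used for signals over its own algebra,
$$ R_m(\Phi_\H)\leq R_m(\Phi_\C)=\binom nm^{-1}\leq R_m(\Phi_\R). $$
\end{itemize}
\end{theorem}
\begin{proof}
The function $F(\lambda)=\sum_SD_S(\lambda)^{2-\beta}P_S(\lambda)$ is continuous, and by Lemma~\ref{flux}
$$ \partial_iF=(\beta-2)\sum_{S\ni i}D_S(\lambda)^{2-\beta}P_S(\lambda). $$
So $F$ is constant for $\beta=2$ and nondecreasing in each variable for $\beta=4$. Fix a support $S_0$, and let $\lambda$ be zero on $S_0$ and large elsewhere. Then each column outside $S_0$ is a combination of the columns in $S_0$ with coefficients of $\ell_1$-norm less than one. Hence $P_{S_0}(\lambda)=1$, all other $P_S(\lambda)$ vanish, and $F(\lambda)=D_{S_0}^{2-\beta}$. Comparing with $F(0)$ proves (i) and (ii).

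From (ii) we get $\sum_SP_S\leq1$, and Lemma~\ref{cont} extends this from generic matrices to all quaternion matrices. Finally, for almost every real matrix the polytope $\operatorname{conv}\{\pm a_i\}$ is simplicial, and its facets correspond to the reconstructed sign vectors with $m$ nonzero entries. Its volume is $\frac{2^m}{m!}\sum_SP_SD_S$, and it contains a cross-polytope of volume $\frac{2^m}{m!}\max_SD_S$. Therefore $\sum_SP_S\geq1$.
\end{proof}

The quaternion bound in (iii) is attained by the identity matrix padded with zero columns. For the matrix with columns $(1,0)$, $(0,1)$, $(1,1)$ the rate $R_2$ is the probability that $|\sigma_1+\sigma_2|<1$. It equals $\frac12$ for real signals, $\frac13$ for complex signals and $\frac13-\frac{\sqrt3}{4\pi}$ for quaternion signals.

Part (i) has antecedents outside compressed sensing. For $n=m+1$ and equal minors it is Rayleigh's theorem that a planar walk of $m$ random unit steps ends within distance one of its start with probability $1/(m+1)$. For $m=2$, $n=3$ it is the angle sum of a triangle, as in Bernardi's proof of that theorem~\cite{bernardi}. In general it can also be read as a computation of the total complex Monge--Amp\`ere mass of $\max\{0,\log|\ell_1|,\ldots,\log|\ell_n|\}$, cf.~\cite{bm}. The weights in (ii) were suggested by the quaternionic Monge--Amp\`ere operator of Alesker~\cite{alesker}.

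\section{Conclusions}

The advantage of quaternions observed in~\cite{bb} is not confined to Gaussian matrices. For arbitrarily long signals and the best choice of the matrix, $\ell_1$-norm minimization keeps a positive rate down to $2s$ real, $3s/2$ complex or $5s/4$ quaternion measurements, and no further. Below the last two thresholds, the largest number of supports reconstructed with a fixed tolerance has order $n^{\beta(m-s)}$. At $s=m$ the advantage turns into a disadvantage.

These results concern exact data, and the constants in Theorems~\ref{threshold} and~\ref{ubt} depend on $m$. The following questions remain open.
\begin{itemize}
\item[--] We do not expect the exponent $c$ in Theorem~\ref{threshold}(ii) to be optimal. Lemma~\ref{construction} gives rates of order $n^{\beta m-(\beta+1)s}$, and Theorem~\ref{top} shows that this is the best order for $s=m$. Is it the best order whenever $s\leq m<(1+1/\beta)s$?
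\item[--] What is the optimal constant in Theorem~\ref{threshold}(i)?
\item[--] Our matrices have nearly parallel columns. What is the least sensitivity to noise, as a function of $n$, when $m=\lceil5s/4\rceil$?
\end{itemize}

\end{document}
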